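# An area law for structured prediction with deep convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convolutional networks that label an image by minimizing their output over all labelings of its pixels. For ReLU networks with $W$ parameters and receptive field $r$, on $d\times d$ images, we show that the worst-case sample complexity is of order $Wrd$: it grows with the side of the image, not with the number of pixels. We then show that this growth is caused by label noise. If some network mislabels at most $s$ pixels per image, a vote among networks learns from $Wr\sqrt s$ examples, up to logarithmic factors, and no algorithm needs fewer. The upper bounds assume nothing about norms or margins, and the lower bounds hold arbitrarily close to an initialization. For energy models on a general graph, the treewidth takes the place of $d$.

## 1 Introduction

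Long and Sedghi (2020) showed that weight-tying lets a convolutional network generalize from a sample whose size does not depend on the size of the image. Their proof uses the fact that the loss is a Lipschitz function of the $W$ parameters.

This fact fails when a network is used to choose among labelings. In conditional random fields and structured prediction energy networks (Lafferty et al., 2001; Belanger and McCallum, 2016), the prediction is the labeling of least energy, which jumps as the parameters move. Without a margin assumption, the available generalization bounds count labelings. A $d\times d$ image with $q$ labels per pixel has $q^{d^2}$ of them, so these bounds ask for at least $Wd^2\log q$ examples. Since $Wd^2$ is the number of parameters that the network would have with its weights untied, they show no benefit from weight-tying.

In this paper, we determine how much of the benefit survives. We first prove that, for networks with receptive field $r$, training error converges uniformly to test error after about $Wrd$ examples, and that no learning algorithm can do with fewer. Each parameter thus costs as much as the number of pixels needed to cut the image in two. Borrowing a term from physics, we call this an area law.

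Our main result removes the polynomial dependence on the size of the image. Suppose that some network gets all but $s$ pixels right on most images. We give an algorithm whose sample complexity grows like $Wr\sqrt s$ and depends only logarithmically on $d$, and we prove a lower bound of order $Wr\sqrt s$ for all algorithms. The upper bound cannot come from uniform convergence. Even when $s=0$, a network can fit order $Wrd$ examples perfectly and still predict badly, while for a fixed architecture our algorithm needs $O(\log d)$ examples.

The upper bounds have three ingredients. The first counts the behaviors of a parameterized computation in terms of its fan-in, whatever its size. The second is a computation, with total log-fan-in about $r\sqrt s$, of the best labeling within distance $s$ of a given one. Together they show that *comparisons* between two Hamming balls are easy to learn. The third is a vote that turns comparisons into predictions without a union bound over labelings. For the lower bounds, we make a square of $s$ pixels read order $r\sqrt s$ bits from each parameter.

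**Related previous work.** Margin bounds for structured prediction can depend mildly on the size of the output (Taskar et al., 2003; Cortes et al., 2016), but they compare the test error with a margin loss. General margin-free bounds scale with the logarithm of the number of outputs (El Balghiti et al., 2019; Balcan et al., 2021). The closest result to ours is due to Daniely and Shalev-Shwartz (2014). They showed that *linear* energies can be learned under the exact-match loss with no dependence on the number of outputs, although empirical risk minimization may fail to do this. Our main result handles deep networks and mislabeled pixels.

Our counting lemma refines the bounds of Goldberg and Jerrum (1995) and Bartlett et al. (2019), which, like their convolutional versions (Sepliarskaia et al., 2024), depend on the number of units. Its proof uses the critical point method (Milnor, 1964). Related bounds for a single parameter are known in parametric optimization, as is the device of recovering an integer by minimizing a parabola (see Carstensen, 1983; Fernández-Baca and Slutzki, 1994; Hrubeš and Yehudayoff, 2021). Recursion on separators is classical (Lipton and Tarjan, 1980), and Fu and Wang (2007) used separators for lattice points like those of Lemma 2.8. The vote is a form of bagging (Breiman, 1996). The idea of using a majority to control a worst case over exponentially many alternatives comes from robust learning (Montasser et al., 2019); we recall that a 2026 preprint of Montasser uses bagging for that purpose, and we do not claim this idea.

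**Notation.** The number of pixels on which labelings $z$ and $z'$ differ is $\mathrm{dist}(z,z')$. The average over a sample $S$ is $\mathbb E_S$. Let $\Phi(n)=\sum_{i\le W}\binom ni$, so that $\Phi(n)\le (n+1)^W$, and $\Phi(n)\le(en/W)^W$ for $n\ge W$. The letter $C$ denotes absolute constants. We make the customary measurability assumptions.

## 2 Bounds for convolutional networks

### 2.1 The setting and the bounds

We use the basic architecture of Long and Sedghi (2020). The input lies in $\mathbb R^{d\times d\times c}$. There are $L$ zero-padded convolutions, with kernels $K^{(i)}\in\mathbb R^{k\times k\times c\times c}$ for an odd $k\ge3$, each followed by a ReLU. The output $f_K$ is the inner product of the last feature map with a fixed vector $w$. Let
$$W=Lk^2c^2,\qquad r=L(k-1).$$
Then $f_K$ is a sum of terms, each depending on an $(r+1)\times(r+1)$ square of pixels.

Fix a set $Z\subset\mathbb R^c$ of $q\ge2$ labels. The *energy* of a labeling $z\in Z^{d\times d}$ on an image $x$ is $f_K(x+z)$. Order the labelings by energy, breaking ties lexicographically. The prediction $h_K(x)$ is the first labeling in this order. In segmentation, $x$ and $z$ occupy different channels.

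For a distribution $P$ over pairs $(x,y)$, where $y$ is a labeling, define
$$\mathrm{ham}(h)=\mathbb E_P[\mathrm{dist}(h(x),y)]/d^2,\qquad \mathrm{err}_s(h)=P[\mathrm{dist}(h(x),y)>s].$$

One can also view $Z$ as the quantized perturbations that an adversary may apply to each pixel. The *robust loss* on an image $x$ of class $\pm1$ is $1$ if $\mathrm{sign}\,f_K(x+z)$ is wrong for some $z$, and $0$ otherwise, where $\mathrm{sign}\,0=1$.

For integers $0\le s\le d^2$, let
$$\Gamma(s)=r\sqrt s\,\log\frac{2qd}{\sqrt s}+L\log(kcL)+\log d,$$
where the first term is $0$ if $s=0$.

**Theorem 2.1 (Uniform bound).** *Let $\ell_K$ be the robust loss, or let $\ell_K(x,y)=\ell(h_K(x),y)$ for any function $\ell$ with values in $[0,1]$. If $S$ consists of $n$ independent draws from $P$, then with probability at least $1-\delta$, every $K$ satisfies*
$$\big|\mathbb E_P[\ell_K]-\mathbb E_S[\ell_K]\big|\le C\sqrt{\frac{W\big(rd\log q+L\log(kcL)\big)+\log(1/\delta)}{n}}.$$

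**Theorem 2.2 (Main bound).** *For each $s$, there is a learning algorithm whose output $\hat h$, given $n$ independent draws from any $P$, satisfies*
$$\mathbb E\big[\mathrm{err}_{2s}(\hat h)\big]\le3\inf_K\mathrm{err}_s(h_K)+\frac{CW(\Gamma(s)+\log n)}{n}.$$

The lower bounds hold inside the class studied by Long and Sedghi. Let $\mathrm{op}(K^{(i)})$ be the matrix of the $i$th convolution. Given $K_0$, let $\mathcal K_\beta$ consist of the $K$ with $\sum_i\|\mathrm{op}(K^{(i)})-\mathrm{op}(K_0^{(i)})\|_2\le\beta$.

**Theorem 2.3 (Lower bounds).** *Let $L\ge6$, $c\ge C$, $r^2\le s\le d^2/2$ and $\beta>0$. There are a set $Z$ of eight labels, a unit vector $w$, an initialization $K_0$ whose layers have operator norm $1$, and an integer*
$$V\ge Wr\sqrt s/C$$
*such that the following hold, with all inputs $x+z$ of Euclidean norm at most $1$.*

*(a) For every algorithm and every $n$, there is a $P$ with $\mathrm{err}_s(h_K)=0$ for some $K\in\mathcal K_\beta$, on which the algorithm mislabels at least half of the pixels of a test image with probability at least $\frac1{16}\min\{1,V/n\}$.*

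*(b) For every algorithm and every $n$, there is a $P$ with*
$$\mathbb E[\mathrm{ham}(\hat h)]-\inf_{K\in\mathcal K_\beta}\mathrm{ham}(h_K)\ge\tfrac1{32}\min\{1,\sqrt{V/n}\}.$$

*(c) There is a $P$ with $\mathrm{err}_0(h_K)=0$ for some $K\in\mathcal K_\beta$, such that every sample of size at most $V/2$ is labeled perfectly by some $K'\in\mathcal K_\beta$ with $\mathrm{ham}(h_{K'})\ge1/4$.*

*(d) The robust losses of the kernels in $\mathcal K_\beta$ have VC dimension at least $V$.*

Part (a) matches Theorem 2.2 up to a factor $O(\log(cdn))$. If $r\le d/2$ and $c\le2^d$, then parts (b) and (d), with $s=\lfloor d^2/2\rfloor$, match Theorem 2.1 up to a constant. In that range, the worst-case sample complexity for small excess Hamming risk $\epsilon$ is $\Theta(Wrd/\epsilon^2)$.

### 2.2 Tools

**Definition 2.4.** A *selection circuit* with parameter $\theta\in\mathbb R^W$ has finitely many nodes, in levels $1,\dots,H$. Each node has parents at lower levels, and a list of *candidates*, which are polynomials in $\theta$ and the values of its parents. Its *value* is the minimum of its candidates, and its *choice* is the first candidate attaining the minimum.

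The circuit has *fan-in* $(F_1,\dots,F_H)$ if each node at level $i$ has at most $F_i$ parents and at most $F_i$ candidates. It has *degree* $D\ge1$ if, whichever candidates are substituted for the values of the nodes, all candidates become polynomials in $\theta$ of degree at most $D$, ignoring cancellation.

The following lemma is proved in Appendix A. The total number of nodes does not appear in it.

**Lemma 2.5.** *Fix $n$ nodes of a selection circuit. As $\theta$ varies, the number of patterns of choices at these nodes and their ancestors is at most*
$$\Phi(n)\,(4D^2)^{W(H+1)}\prod_{i=1}^H(eF_i)^{3W}.$$

**Lemma 2.6** (see Li et al., 2001). *If a class of functions into $[0,1]$ has pseudo-dimension at most $V\ge1$, then with probability at least $1-\delta$ over $n$ independent draws, all its members $g$ satisfy $|\mathbb E_P[g]-\mathbb E_S[g]|\le C\sqrt{(V+\log(1/\delta))/n}$.*

The last tool is a standard testing argument, given in Appendix B.

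**Lemma 2.7.** *Let $0$ and $1$ be two labels, let $U$ contain at least half of the pixels, and let $x_1,\dots,x_V$ be inputs. Suppose that, for each $\sigma\in\{0,1\}^V$, there is a predictor $h_\sigma$ such that, for all $i$, $h_\sigma(x_i)$ equals $\sigma_i$ throughout $U$. Then, for every algorithm and every $n$, there are $P$ and $\sigma$ with*
$$\mathbb E[\mathrm{ham}(\hat h)]-\mathrm{ham}(h_\sigma)\ge\tfrac1{32}\min\{1,\sqrt{V/n}\}.$$

### 2.3 Proof of Theorem 2.1

Partition the columns of a rectangle $R$ into *strips* of $r$ consecutive columns, the last possibly narrower. Do the same with its rows. No term of $f_K$ depends on pixels from both sides of a strip.

**Lemma 2.8.** *For any set $J$ of $j\ge1$ pixels in $R$, some strip contains at most $r\sqrt{2j}$ members of $J$ and has at most $7j/8$ of them on each side.*

*Proof.* Call a strip *central* if it has at most $7j/8$ members of $J$ on each side. The vertical strips with more than $7j/8$ members to their right together contain fewer than $j/8$ members. The same holds in the other three directions. So more than $j/2$ members lie in the intersection of a central vertical strip with a central horizontal strip.

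If every central strip contained more than $r\sqrt{2j}$ members, there would be fewer than $\sqrt{j/2}/r$ central strips of each orientation. Their intersections would then contain fewer than $j/2$ pixels, a contradiction. $\square$

For labelings with $\mathrm{dist}(y,y')>2s$, say that $K$ *prefers* $y$ to $y'$ on $x$ if, in the order that defines $h_K(x)$, the first labeling within distance $s$ of $y$ precedes the first labeling within distance $s$ of $y'$.

**Lemma 2.9.** *As $K$ varies, the preferences on any $n$ triples $(x,y,y')$ form at most $\Phi(n)e^{CW\Gamma(s)}$ patterns. The predictions on any $n$ images, and the robust losses on any $n$ examples, each form at most $\Phi(n)e^{CW\Gamma(d^2)}$ patterns.*

*Proof.* There are finitely many patterns; fix one $K$ for each. Let
$$E(z)=f_K(x+z)+\epsilon\,\mathrm{rank}(z),$$
where $\mathrm{rank}(z)$ is the lexicographic position of $z$. The rank is a sum of single-pixel terms. If $\epsilon>0$ is small enough, then for each fixed $K$ and each given $x$, the function $E$ has no ties and induces our order on labelings.

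We build a selection circuit with parameter $K$. For every labeling $z$, levels $1,\dots,L+1$ compute $E(z)$. A ReLU is obtained from $\max(0,t)=-\min(0,-t)$. These levels have degree $L$. The first $L$ have fan-in at most $k^2c$, and the last has fan-in at most $cd^2$.

Next, for a rectangle $R$, a labeling $z$ and an integer budget $0\le j\le s$, let
$$M(R,z,j)=\min\{E(z^*)-E(z):\ z^*\text{ differs from }z\text{ in at most }j\text{ pixels, all in }R\}.$$
This is $0$ if $j=0$ or $R$ is empty. Otherwise, we claim that
$$M(R,z,j)=\min\big[E(z')-E(z)+M(R_1,z',j_1)+M(R_2,z',j_2)\big].\tag{1}$$
The minimum is over all strips of $R$, with sides $R_1$ and $R_2$; all $z'$ that differ from $z$ in $j_0\le r\sqrt{2j}$ pixels, all in the strip; and all $j_1,j_2\le7j/8$ with $j_0+j_1+j_2\le j$.

Indeed, changes in $R_1$ and changes in $R_2$ affect disjoint sets of terms of $E$, so their effects add. Every candidate in (1) therefore equals $E(z^*)-E(z)$ for an admissible $z^*$. Conversely, Lemma 2.8, applied to the pixels changed by an optimal $z^*$, supplies a candidate that is at least as good. (If no pixel is changed, take $z'=z$ and $j_1=j_2=0$.)

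Make (1) a node. There are at most $2d$ strips and $(j+1)^2$ pairs of budgets. With $t=r\sqrt{2j}\le rdq$, the number of choices of $z'$ for a given strip is at most
$$\sum_{i\le t}\binom{rd}{i}q^i\le\Big(\frac{erdq}{t}\Big)^t\le\Big(\frac{2qd}{\sqrt j}\Big)^{r\sqrt{2j}}.$$
Each candidate uses at most four parents. So the logarithm of the fan-in is $O\big(r\sqrt j\log(2qd/\sqrt j)\big)$.

Let $s_i=(7/8)^is$, and put the nodes with $s_{i+1}<j\le s_i$ on one level, with larger budgets on higher levels. This adds $O(\log(s+1))$ levels and does not raise the degree. For $s\ge1$, the logarithms of their fan-ins sum to at most
$$C\sum_{i\ge0}r\sqrt{s}\,(7/8)^{i/2}\Big(\log\frac{2qd}{\sqrt s}+i\Big)=O\Big(r\sqrt s\log\frac{2qd}{\sqrt s}\Big).$$
Since $\log(4D^2)=O(r)$, the same bound covers the degree terms that these levels contribute in Lemma 2.5.

Let $R_0$ be the whole image. A preference is the choice of one more node, whose candidates are $E(y)+M(R_0,y,s)$ and $E(y')+M(R_0,y',s)$. Lemma 2.5, applied to the union of the circuits for the $n$ triples, gives the first claim.

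For predictions, take $s=d^2$ and any fixed $z$. The choices at $M(R_0,z,d^2)$ and its ancestors determine the minimizer of $E$, which is $h_K(x)$. For the robust loss, also take $\epsilon=0$, replace $f_K$ by $-f_K$ if the class is $-1$, and add a node comparing the minimum energy with $0$. The order of its two candidates implements the convention for $\mathrm{sign}\,0$. $\square$

*Proof (of Theorem 2.1).* By Lemma 2.9, the pseudo-dimension $V$ of the loss class satisfies $2^V\le\Phi(V)e^{CW\Gamma(d^2)}$, so $V=O(W\Gamma(d^2))$. Now apply Lemma 2.6. $\square$

### 2.4 Proof of Theorem 2.2

The algorithm is as follows. Let $I$ be a random subset of the sample that includes each example independently with probability $1/5$. Let $K_I$ minimize the number of examples in $I$ with $\mathrm{dist}(h_K(x),y)>s$, chosen by a rule that depends only on the multiset of examples in $I$. Say that a labeling $y$ *wins* on $x$ if
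$$\Pr_I[K_I\text{ prefers }y\text{ to }y'\text{ on }x]>1/2\quad\text{for every }y'\text{ with }\mathrm{dist}(y,y')>2s.$$
The prediction $\hat h(x)$ is the lexicographically first winner, or a fixed labeling if there is none.

Any two winners are within distance $2s$, since otherwise each would be preferred to the other by a strict majority. It therefore suffices to bound the probability that the true labeling does not win.

*Proof (of Theorem 2.2).* Fix a kernel $K^*$ and $n+1$ examples $(x_i,y_i)$. Let $m^*$ be the number of them with $\mathrm{dist}(h_{K^*}(x_i),y_i)>s$. Let $B$ be the set of $i$ such that $y_i$ does not win on $x_i$ when the algorithm is trained on the other $n$ examples. For each $i\in B$, fix a labeling $y_i'$ that witnesses this, and define
$$A(K)=\{i\in B:\ K\text{ does not prefer }y_i\text{ to }y'_i\text{ on }x_i\}.$$
By Lemma 2.9, there are at most $\Pi=\Phi(n+1)e^{CW\Gamma(s)}$ distinct sets $A(K)$.

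Now draw $I$ from all $n+1$ examples. Conditioned on $i\notin I$, it has the distribution used by the algorithm trained without example $i$. Each $i\in B$ thus lies in $A(K_I)$ with probability at least $\frac45\cdot\frac12$, and
$$\mathbb E_I|A(K_I)|\ge\tfrac25|B|.\tag{2}$$

If $\mathrm{dist}(h_K(x_i),y_i)\le s$, then the first labeling of all is within distance $s$ of $y_i$ and not of $y_i'$, so $i\notin A(K)$. Hence $|A(K_I)\cap I|$ is at most the number of errors of $K_I$ on $I$, which is at most the number of errors of $K^*$ on $I$. Therefore
$$\mathbb E_I|A(K_I)\cap I|\le m^*/5.\tag{3}$$

For a fixed set $A$,
$$\mathbb E_I\,e^{-|A\cap I|/5}=\Big(1-\frac{1-e^{-1/5}}5\Big)^{|A|}\le e^{-|A|/28}.$$
Summing over the sets $A(K)$ and using Jensen's inequality gives
$$\mathbb E_I\max_K\Big(\frac{|A(K)|}{28}-\frac{|A(K)\cap I|}5\Big)\le\log\Pi.\tag{4}$$

Combining (2), (3) and (4), we get $|B|\le2.8\,m^*+70\log\Pi$. When the $n+1$ examples are independent draws from $P$, exchangeability yields
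$$\mathbb E\big[\mathrm{err}_{2s}(\hat h)\big]\le\frac{\mathbb E|B|}{n+1}\le3\,\mathrm{err}_s(h_{K^*})+\frac{70\log\Pi}{n+1}.$$
Taking the infimum over $K^*$ proves the theorem. $\square$

### 2.5 Proof of Theorem 2.3

We first design an energy that reads one binary digit of a stored integer. A label is a triple of bits $(a,b,u)$. We abbreviate $(0,0,0)$ to $0$ and $(0,0,1)$ to $1$. Pixels are points $p=(p_1,p_2)\in\mathbb Z^2$, and $e_1,e_2$ are the unit vectors.

Let $m$ be a positive multiple of an integer $\rho\ge1$, and let
$$\Omega=[-\rho,m+\rho)^2,\qquad\Omega_0=[-\rho,m)\times[0,m),$$
$$\Delta=\{p\in[0,m)^2:\lfloor p_1/\rho\rfloor=\lfloor p_2/\rho\rfloor\}.$$
Assume that the image contains $\Omega$. Give the $m\rho$ pixels of $\Delta$ the weights $1,2,4,\dots,2^{m\rho-1}$. Let $\alpha_1$ extend these weights to $\{0\le p_2<m\}$ with period $\rho e_1$, and let $\alpha_2$ extend them to $\{0\le p_1<m\}$ with period $\rho e_2$. Both vanish elsewhere.

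Given a *query* $p^*\in\Delta$, call a labeling *feasible* if

1. $u$ is equal on adjacent pixels;
2. $a,b\le u$ on $\Omega$, and $a=b=0$ outside $\Omega$;
3. $a(p)=a(p+\rho e_1)$ and $b(p)=b(p+\rho e_2)$ whenever both pixels are in $\Omega$;
4. $a=b$ on $\Delta$, and $u(p^*)\le a(p^*)$.

For an integer $0\le A<2^{m\rho}$, put $A'=\max(A^2-\frac12,0)$ and
$$T(p)=\sum_{o\in[0,\rho)^2}\alpha_2(p+o)\,b(p+o),$$
$$Q(z)=\sum_{p\in\Omega_0}\alpha_1(p)\,a(p)\Big(T(p)-\frac{2A}{m/\rho+1}\Big)+A'u(0).$$

**Lemma 2.10.** *Let $\sigma$ be the binary digit of $A$ with weight $\alpha_1(p^*)$. If $\sigma=0$, the all-$0$ labeling is the only feasible minimizer of $Q$, with value $0$. If $\sigma=1$, the feasible minimum is negative, and every feasible minimizer equals $1$ outside $\Omega$.*

*Proof.* Take a feasible labeling, and let $X=\sum_{p\in\Delta}\alpha_1(p)a(p)$. Split $\Omega_0$ into classes according to $p_2$ and $p_1\bmod\rho$. Each class has $m/\rho+1$ pixels, exactly one of which is in $\Delta$, and $\alpha_1a$ is constant on it.

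As $p$ runs over a class, the windows $p+[0,\rho)^2$ meet each column $0\le p_1<m$ exactly once, in $\rho$ consecutive pixels. By conditions 3 and 4, the sum of $T(p)$ over the class is thus $X$. Consequently,
$$Q=X^2-2AX+A'u,$$
where $u$ is the common value from condition 1.

If $u=0$, the labeling is all $0$, and $Q=0$. If $u=1$, then $X$ can be any integer in $[0,2^{m\rho})$ whose queried digit is $1$, and no other. When $\sigma=0$, this forces $X\ne A$, so $Q\ge(X-A)^2-\frac12>0$. When $\sigma=1$, the choice $X=A$ gives $Q=-\frac12$, so every minimizer has $u=1$. $\square$

In Appendix C, we show that a network with $\rho$ of order $r$ and $m$ of order $\sqrt s$ can store order $W$ integers and compute this energy for any one of them. This gives the following.

**Lemma 2.11.** *Under the hypotheses of Theorem 2.3, there are $Z$, $w$ and $K_0$ as in that theorem, a set $\Omega$ of at most $s$ pixels, and $V\ge\max\{2,Wr\sqrt s/C\}$ images $x_i$, with all $x_i+z$ of norm at most $1$, having this property. For each $\sigma\in\{0,1\}^V$, there is $K_\sigma\in\mathcal K_\beta$ such that, for all $i$:*

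- *if $\sigma_i=0$, then $h_{K_\sigma}(x_i)$ is all $0$ and has energy $0$;*
- *if $\sigma_i=1$, then $h_{K_\sigma}(x_i)$ equals $1$ outside $\Omega$ and has negative energy.*

*Proof (of Theorem 2.3).* For (a), we follow Ehrenfeucht et al. (1989). Choose $\sigma$ uniformly, and pair $x_i$ with the constant labeling $\sigma_i$. Then $\mathrm{err}_s(h_{K_\sigma})=0$. Give each of $x_2,\dots,x_V$ probability $\gamma=\min\{1/(V-1),1/(2n)\}$, and give $x_1$ the rest.

Each of $x_2,\dots,x_V$ is absent from the sample with probability at least $1/2$, and then its bit is still uniform. Any prediction is at distance at least $d^2/2$ from one of the two constant labelings. So the probability of mislabeling half of the pixels, averaged over $\sigma$, is at least $(V-1)\gamma/4\ge\frac1{16}\min\{1,V/n\}$.

Part (b) is Lemma 2.7, with $U$ the complement of $\Omega$.

For (c), let $P$ be uniform on the $x_i$, each paired with the all-$0$ labeling. The kernel with $\sigma=0$ makes no errors. Given a sample, let $\sigma$ indicate the unseen images. Then $K_\sigma$ labels the sample perfectly, but mislabels at least half of the pixels of at least half of the images.

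For (d), the robust loss of $K_\sigma$ on $x_i$ with class $+1$ is $\sigma_i$. $\square$

### 2.6 Comparisons

Fix the architecture, the number of labels and the accuracy, and let the image grow. The sample sizes then scale as follows.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Counting labelings (earlier bounds) | $d^2$ | |
| Arbitrary noise, best algorithm | $d$ | $d$ |
| No noise, worst network fitting the sample | $d$ | $d$ |
| $s$ mislabeled pixels, best algorithm | $\sqrt s\log(2d/\sqrt s)$ | $\sqrt s$ |
| No noise, best algorithm | $\log d$ | |

For example, if the best network errs only along object boundaries of total length $O(d)$, then $O(\sqrt d\log d)$ examples suffice.

Theorem 2.3 holds for every $\beta>0$. So a small distance from initialization, which controls every Lipschitz loss of $f_K$, does not control $h_K$.

Two limitations should be noted. The algorithm of Theorem 2.2 is not computationally efficient. Also, the lower bounds use parameters with order $r\sqrt s$ bits of precision. This is unavoidable, since $W$ parameters with $t$ bits each define at most $2^{Wt}$ predictors.

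## 3 A bound for general graphs

The quantity $rd$ is the size of a separator of the image. In this section, we show that separators govern the sample complexity on every graph.

### 3.1 The setting

Let $G$ be a connected graph with $N\ge2$ vertices and treewidth $\tau$. Its vertices play the role of pixels, and each takes one of $q$ labels. An input $x$ supplies arbitrary feature vectors $\psi_v(z_v)\in\mathbb R^W$ for the vertices and $\psi_{vv'}(z_v,z_{v'})\in\mathbb R^W$ for the edges. The prediction $h_\theta(x)$ is the lexicographically first minimizer of
$$\sum_v\langle\theta,\psi_v(z_v)\rangle+\sum_{vv'}\langle\theta,\psi_{vv'}(z_v,z_{v'})\rangle .$$
This is the usual pairwise conditional random field.

**Theorem 3.1 (General bound).** *For any $\ell$ with values in $[0,1]$, let $\ell_\theta(x,y)=\ell(h_\theta(x),y)$. With probability at least $1-\delta$ over $n$ independent draws from $P$, every $\theta$ satisfies*
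$$\big|\mathbb E_P[\ell_\theta]-\mathbb E_S[\ell_\theta]\big|\le C\sqrt{\frac{W\tau\log N\log q+\log(1/\delta)}n}.$$
*If $q\ge C$, then, for every algorithm and every $n$, there is a $P$ on which the expected excess Hamming risk is at least $\frac1{32}\min\{1,\sqrt{V/n}\}$, where*
$$V=(W-1)\left\lfloor\frac{\tau}{C\,N^{C/\log q}\log^3(2\tau)}\right\rfloor.$$

When $q=N^{\Theta(1)}$, the factor $N^{C/\log q}$ is a constant, and the sample complexity is $W\tau/\epsilon^2$ up to logarithmic factors.

### 3.2 Proof of Theorem 3.1

We use three known facts.

1. Any set $R$ of vertices can be partitioned into a separator of size at most $\tau+1$ and two sets $R_1,R_2$ of size at most $2|R|/3$ with no edges between them (Robertson and Seymour, 1986).
2. There are a set of *terminals* in $G$, and a distribution over connecting paths for each pair of terminals, with this property: if two terminals are drawn uniformly and independently, and then a path between them, each vertex lies on the path with probability at most $C\log(2\tau)/\tau$. This is the concurrent flow bound for graphs of large treewidth (Feige et al., 2008; see Grohe and Marx, 2009).
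3. The square of a $B$-bit integer is computed by a Boolean circuit with $O(B\log^2(2B))$ nodes, each of fan-in and fan-out at most two (Schönhage and Strassen, 1971).

For the upper bound, argue as in Lemma 2.9, without budgets. In (1), use the partition from the first fact, and let $z'$ range over all relabelings of the separator. The circuit has degree $1$, $O(\log N)$ levels, and fan-in at most $4q^{\tau+1}$. By Lemma 2.5, the pseudo-dimension is $O(W\tau\log N\log q)$, and Lemma 2.6 applies.

For the lower bound, we embed a squaring circuit in $G$, in the manner of Marx (2010). Let $t=\lfloor(\log_2q)/22\rfloor\ge1$ and $\mu=N^{-1/t}/28$. Let $B$ be the floor in the definition of $V$. We may assume that $B\ge1$ and that every node of the circuit meets a wire.

Place the nodes at independent uniform terminals, and route each wire along a random path from the second fact. If the constants in $V$ are large enough, the expected number of wires through any vertex is at most $\mu$. The wires split into seven matchings, since each node meets at most four wires. Within a matching the paths are independent, so the probability that $t$ of them pass through a given vertex is at most $\mu^t$. Since $7N\mu^t\le1/4$ and $2\mu<1/4$, a union bound and Markov's inequality give an embedding in which every vertex carries at most $7t$ wires, and a set $U$ of at least half of the vertices carries none.

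The label of a vertex encodes one bit for each wire through it, one for each node placed on it, and an additional bit $u$. This takes at most $22t$ bits; the remaining labels are forbidden. Call a labeling feasible if it uses no forbidden label, the wire bits agree along their paths and with their sources, the gates are correct, and $u$ agrees across all edges. Each of these constraints involves one vertex or one edge.

Let $X$ be the integer held by the input nodes. On feasible labelings, both $X$ and $X^2$ are sums of single-vertex terms, the latter through the output nodes.

Take $\theta=(1,A_1,\dots,A_{W-1})$, with $B$-bit integers $A_i$. For $i<W$ and $j\le B$, add the constraint that $u$ equals the $j$th input bit at the vertex holding that bit. Choose the features of an input $x_{ij}$ so that the energy is $X^2-2A_iX$ on feasible labelings, with a large penalty for each violated constraint. The minimizer has $X=A_i$, so it labels all of $U$ with the $j$th digit of $A_i$. These $(W-1)B$ digits are arbitrary, and Lemma 2.7 gives the claim. $\square$

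## A Proof of Lemma 2.5

**General position.** Fix one value of $\theta$ for each pattern. Add the constant $\epsilon_{v,j}=j\epsilon^{H+1-i}$ to the $j$th candidate of each node $v$ at level $i$. At the fixed values of $\theta$, this moves the values of nodes below level $i$ by $O(\epsilon^{H+2-i})$. So, for small $\epsilon>0$, each original choice becomes the unique minimizing candidate. This remains true under small changes of the $\epsilon_{v,j}$, so it suffices to count patterns for a generic choice of these constants.

Let $\pi$ assign one candidate to each node. For $j\ne\pi(v)$, let $P^\pi_{v,j}(\theta)$ be candidate $j$ minus candidate $\pi(v)$ at $v$, after substituting according to $\pi$. Among these polynomials, $\epsilon_{v,j}$ appears only in $P^\pi_{v,j}$, as an additive constant. By the theorems of Sard and Fubini, we may therefore assume that, for every $\pi$, any subset of these polynomials has linearly independent gradients at each of its common zeros. In particular, at most $W$ of them vanish at any point.

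**Types.** The *type* $\omega$ of $\theta$ assigns to each node $v$ the set $\omega(v)$ of all its minimizing candidates. By general position,
$$\sum_v(|\omega(v)|-1)\le W.\tag{5}$$
For a set $S$ of nodes, let $\bar S$ consist of $S$ and its ancestors, and let $N(S)$ be the number of restrictions of types to $\bar S$. It suffices to bound $N(S)$.

Given such a restriction $\omega$, put $\pi(v)=\min\omega(v)$. Let $Y_\omega$ be the common zero set of the $P^\pi_{v,j}$ with $j\in\omega(v)\setminus\{\pi(v)\}$. It is a smooth manifold, defined by at most $W$ polynomials $P_l$. For $o\in\mathbb R^W$, the critical points of $\|\theta-o\|^2$ on $Y_\omega$ solve
$$P_l(\theta)=0\ \text{ for all }l,\qquad\theta-\sum_l\mu_l\nabla P_l(\theta)=o.$$
By Sard's theorem, we can fix $o$ so that all real solutions of all these systems are nonsingular. Each system has at most $2W$ equations, of degree at most $D$. By Bézout's theorem, each $Y_\omega$ has at most $D^{2W}$ critical points.

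**Reduction to $W$ nodes.** We claim that
$$N(S)\le(4D^2)^W\sum_{S'\subseteq S,\ |S'|\le W}N(S').\tag{6}$$
Let $\omega$ be a type on $\bar S$. Consider the set of $\theta$ at which, for each $v\in\bar S$, all candidates in $\omega(v)$ are minimizing. This set is nonempty, and it is closed because the values of nodes are continuous. Let $\theta^*$ be a point of it closest to $o$, and let $\omega^*$ be the type of $\theta^*$ on $\bar S$. Then $\omega(v)\subseteq\omega^*(v)$ for all $v\in\bar S$.

Strict inequalities persist near $\theta^*$. So, by induction over the levels, all points of $Y_{\omega^*}$ near $\theta^*$ have type $\omega^*$ on $\bar S$, and hence belong to the set just considered. It follows that $\theta^*$ is a critical point on $Y_{\omega^*}$.

By (5), at most $W$ nodes have ties in $\omega^*$. They lie in $\bar{S'}$ for some $S'\subseteq S$ with $|S'|\le W$, and the restriction of $\omega^*$ to $\bar{S'}$ determines $Y_{\omega^*}$. Thus there are at most $D^{2W}\sum_{S'}N(S')$ possibilities for $\theta^*$.

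Finally, $\theta^*$ determines $\omega^*$, and $\omega$ is obtained from $\omega^*$ by discarding some of at most $2W$ tied candidates. This can be done in at most $4^W$ ways, proving (6).

**Recursion.** Let $N_i$ be the maximum of $N(S')$ over sets $S'$ of at most $W$ nodes at levels at most $i$, so that $N_0=1$. Given such an $S'$, replace its members at level $i$ by their parents, obtaining a set $S$ with $|S|\le F_iW$.

A type on $\bar{S'}$ is determined by a type on $\bar S$ and the minimizing candidates of the replaced nodes. By (5), the latter are at most $2W$ out of at most $F_iW$ candidates, leaving at most $\Phi(F_iW)^2$ possibilities. Using (6),
$$N_i\le\Phi(F_iW)^3(4D^2)^WN_{i-1}\le(eF_i)^{3W}(4D^2)^WN_{i-1}.$$
One more application of (6) bounds the number of patterns for $n$ nodes by $\Phi(n)(4D^2)^WN_H$. $\square$

## B Proof of Lemma 2.7

Let $\epsilon=\frac18\min\{1,\sqrt{V/n}\}$. Define $P_\sigma$ as follows. Draw $i$ uniformly and set $x=x_i$. Draw a bit that equals $\sigma_i$ with probability $\frac12+\epsilon$, and label all of $U$ with it. Label the other pixels uniformly at random.

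Outside $U$, all predictors have the same risk. On $x_i$, predicting anything other than $\sigma_i$ at a pixel of $U$ raises the probability of an error at that pixel by at least $2\epsilon$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma^n\,\|\,P_{\sigma'}^n)=\frac{2\epsilon n}{V}\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16\epsilon^2n}V\le\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So, for uniform $\sigma$, each prediction on $x_i$ at a pixel of $U$ differs from $\sigma_i$ with probability at least $1/4$. The average excess risk is at least $\frac12\cdot2\epsilon\cdot\frac14=\epsilon/4$. $\square$

## C Proof of Lemma 2.11

**Sizes.** Let
$$\kappa=(k-1)/2,\qquad L_0=\lfloor L/3\rfloor-1,\qquad\rho=\kappa L_0,\qquad g=\lfloor c/8\rfloor.$$
Then $L_0\ge L/8$ and $r/16\le\rho\le r/6\le\sqrt s/6$. Let $m$ be the largest multiple of $\rho$ with $m+2\rho\le\sqrt s$. Then $m\ge\sqrt s/2$ and $|\Omega|\le s$. Also $m+4\rho\le\frac43\sqrt s\le d$, so we can choose coordinates in which the image contains $[-2\rho,m+2\rho)^2$. Because of this border, zero-padding does not affect the values used below.

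An *address* is a tuple $(l,o,i,j)$ with $1\le l\le L_0$, $o\in[0,\kappa)^2$ and $1\le i,j\le g$. Each address stores an integer $0\le A_{l,o,i,j}<2^{m\rho}$. There is one image for each pair of an address and a query $p^*\in\Delta$, so
$$V=L_0\kappa^2g^2\cdot m\rho\ge Wr\sqrt s/C.$$
The vector $\sigma$ lists the digits of the stored integers.

**Channels.** Three input channels receive the label $(a,b,u)$, and the images vanish on them. There are four banks of $g$ channels: selectors $\mathrm{Sel}_i$, masks $\mathrm{Mask}_j$, and two banks of accumulators, which start at zero. The remaining channels, of which we need only a constant number, are workspace or hold three more inputs: the constant $1$, the function $\alpha_2$, and a function $\mathrm{Mark}$ that is $0$ at $p^*$ and $1$ elsewhere.

All these values are nonnegative, so they can be copied through ReLU layers. Below, $\Lambda$ is a sufficiently large number, independent of $\sigma$ and of the image.

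**Reading an address.** For $l=1,\dots,L_0$, layer $l$ performs the simultaneous updates
$$\mathrm{Acc}_j(p)\leftarrow\mathrm{Acc}_j(p)+\sum_{o,i}A_{l,o,i,j}\,\mathrm{Sel}_i(p-o),\qquad\mathrm{Sel}_i(p)\leftarrow\mathrm{Sel}_i(p-\kappa e_1).$$
The second bank does the same with the numbers $A'_{l,o,i,j}$. These *table entries* are the only weights that depend on $\sigma$.

In an image with address $(l,o,i,j)$, the selector $\mathrm{Sel}_i$ is the indicator of $-(l-1)\kappa e_1-o+\rho\mathbb Z^2$, and the other selectors vanish. The vectors $(l'-1)\kappa e_1+o'$ are distinct modulo $\rho$. So, after $L_0$ layers, $\mathrm{Acc}_j$ equals $A=A_{l,o,i,j}$ on $\Omega\cap\rho\mathbb Z^2$.

All masks equal $\Lambda$, except that $\mathrm{Mask}_j=0$ on $\rho\mathbb Z^2$. Two more layers compute
$$\sum_{j'}\mathrm{ReLU}(\mathrm{Acc}_{j'}-\mathrm{Mask}_{j'}),$$
which equals $A\cdot\mathbf 1_{\rho\mathbb Z^2}$ on $\Omega$. In the same way we obtain $A'\cdot\mathbf 1_{\rho\mathbb Z^2}$.

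**Computing $Q$.** The product of a bit $\xi$ and a number $t\in[0,\Lambda]$ is $\mathrm{ReLU}(t-\Lambda(1-\xi))$. In parallel with the layers above, we can therefore compute $\alpha_2b$. We also compute the shifted copies $a(\cdot+\rho e_1)$ and $b(\cdot+\rho e_2)$, moving by $\kappa$ pixels per layer.

For a nonnegative channel $Y$, starting from $\Sigma=0$ and applying
$$\Sigma(p)\leftarrow\Sigma(p+\kappa e_1)+\sum_{i=0}^{\kappa-1}Y(p+ie_1)$$
for $L_0$ layers gives $\sum_{i<\rho}Y(p+ie_1)$. Repeating this vertically sums $Y$ over $p+[0,\rho)^2$. Applied to $\alpha_2b$ and to $A\cdot\mathbf 1_{\rho\mathbb Z^2}$, these $2L_0$ layers produce $T(p)$ and $A$ at each $p\in\Omega_0$.

One last layer computes $a(p)T(p)$ and $a(p)A$ on $\Omega_0$, and $u(0)A'$ at the origin. Then $Q$ is a linear combination of these features, with coefficients that depend only on the pixel and the channel. We put these coefficients in $w$.

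**Enforcing feasibility.** Each constraint, apart from $u(p^*)\le a(p^*)$, is expressed by one or two linear inequalities among bits that are available to the last layer. That layer computes the positive part of each violation. For the remaining constraint, it computes $\mathrm{ReLU}(u-a-\mathrm{Mark})$.

These features are nonnegative integers. At the pixels where its constraint applies, $w$ gives each of them a weight larger than every possible value of $|Q|$, and elsewhere it gives weight zero. Feasible labelings then have energy $Q$, and all others have positive energy. Lemma 2.10 gives the two required properties. We have used $3L_0+3\le L$ layers, and any remaining layers copy their inputs.

**Norms.** Let $K_0$ be the kernel with all table entries set to zero. Multiplying the table entries by $\eta>0$, and the selectors in the images by $1/\eta$, leaves all energies unchanged.

Next, divide each layer of $K_0$ and of every $K_\sigma$ by the operator norm of that layer of $K_0$. This norm is positive and does not depend on $\eta$. For small enough $\eta$, all $K_\sigma$ then lie in $\mathcal K_\beta$.

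Finally, scale $w$ to unit length, and scale the images and $Z$ by a common factor so that all inputs have norm at most $1$. By positive homogeneity, these rescalings multiply all energies by one positive constant, which changes neither their minimizers nor their signs. $\square$
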